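# On the Number of Zeros in Pathological Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A contingency table is pathological for a hierarchical log-linear model if its margins are positive and yet the Maximum Likelihood Estimate (MLE) does not exist. In this article, we determine how few zeros such a table can have. For every non-decomposable hierarchical model, the minimum is attained by a table obtained from a binary one by repeating one level of each variable. For the model of all $r$-factor interactions among $K>r\ge2$ variables we find the minimum in closed form; with $L$ levels per variable it is $(L-1)L^{K-r}$. We also give closed forms for cycles with equal numbers of levels and for binary two-factor models on any graph containing a cycle. For any fixed non-decomposable model with $L$ levels per variable, the minimum is $cL^{K-t}+O(L^{K-t-1})$, where $c$ and $t$ are integers defined combinatorially from the generating class. Finally, the zeros of a pathological table must concentrate: in some marginal total of order at most $t$, the proportion of empty cells is at least a positive constant depending only on the model.

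## 1 Introduction

Sampling zeros can prevent the existence of the MLE in a log-linear model. When they fill all the cells contributing to a fitted marginal total, the problem is visible at once. It can also occur when all fitted margins are positive, as Haberman (1974) showed with a $2^3$ table containing two zeros. Such tables are called pathological (Bishop et al., 1975). Rinaldo (2006) characterized nonexistence through the facial sets of the marginal cone, and used the characterization in his Section 3.1 to produce further pathological tables. It is natural to ask how far the number of zeros in such examples can be reduced. Equivalently, how many zeros can a table have before an inspection of its margins ceases to be enough?

The qualitative answer is classical: pathological tables occur exactly for the non-decomposable models (Glonek et al., 1988; compare Vorob'ev, 1962). Eriksson et al. (2006) showed how to lift facets of the marginal cone from smaller tables, which gives examples and hence upper bounds. Fienberg and Rinaldo (2012) and Wang et al. (2019) developed methods for computing or approximating the facial set of a given table. Kahle (2010) studied the opposite extreme of tables with very few positive cells. The only earlier lower bound we know of is the elementary one that nonexistence requires at least as many zeros as the smallest null margin. It makes no use of the positivity of the margins.

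In this article, we obtain sharp lower bounds for hierarchical models without structural zeros. First, we prove that the sparsest pathological pattern can always be lifted from a binary table, although this is false for facets in general. We then compute the minimum exactly for all $r$-factor models, for cycles with equal numbers of levels, and for binary two-factor models on arbitrary graphs. For instance, in a three-way table with $I_1\ge I_2\ge I_3$ levels and no three-factor interaction, positive margins guarantee the MLE whenever there are fewer than
$$(I_2-1)(I_3-1)+I_1-1$$
zeros, and this number cannot be increased. Next, for every non-decomposable model, we find the order of the minimum for arbitrary numbers of levels, and its leading coefficient when these numbers are equal and large. Lastly, we show that a constant proportion of the cells may be empty without harm, provided the margins are positive and the zeros are evenly spread.

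Section 2 restates the problem in terms of non-negative functions. Section 3 contains the reduction to binary tables and the exact formulas. Section 4 treats general generating classes, and Section 5 the concentration of the zeros. All proofs are in Appendix A.

We end the introduction with some notation. There are $K$ variables, the $k$-th having $I_k\ge2$ levels. We write $\mathbf I=(I_1,\dots,I_K)$ and denote the set of cells by $\mathcal I$. For $D\subseteq\{1,\dots,K\}$ we set $I_D=\prod_{k\in D}I_k$, and $x_D$ is the restriction of the cell $x$ to $D$. The cell that agrees with $x$ on $D$ and with a cell $o$ elsewhere is written $(x_D,o)$. The support of a function $f$ is $\operatorname{supp}(f)$.

## 2 Hierarchical Models, Null Margins and Pathological Tables

A hierarchical model is a non-empty family $\Delta$ of subsets of $\{1,\dots,K\}$ that is closed under taking subsets. Its members are called *terms*, and its maximal members *generators*. A *cylinder* on a term $D$ is a set of the form $\{x:x_D=\sigma\}$, that is, the set of cells contributing to one marginal total. The log-linear subspace $\mathcal M_\Delta$ is spanned by the indicators of the cylinders. A table has positive margins if and only if no cylinder consists entirely of empty cells.

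A class of generators is *decomposable* if it has a junction tree. This is a tree on the generators in which those containing any given variable form a subtree. The intersections of adjacent generators are the *separators*.

We assume Poisson sampling. The existence criterion is the same under multinomial sampling, and under product-multinomial sampling when the fixed totals are margins of the model (Rinaldo, 2006, Theorem 3.7).

**Theorem 2.1** (Haberman, 1974; Rinaldo, 2006, Corollary 4.7). *The MLE does not exist if and only if there is a non-zero $f\ge0$ in $\mathcal M_\Delta$ whose support consists of empty cells.*

**Definition 2.2.** The least number of zeros in a table with positive margins and nonexistent MLE is denoted by $z(\Delta,\mathbf I)$. It is infinite if there is no such table. We write $z(\Delta,L)$ when every variable has $L$ levels.

**Definition 2.3.** A function $f\in\mathcal M_\Delta$ is *marginal* if it is a non-negative combination of indicators of cylinders. It is *reduced* if $\{f>0\}$ contains no cylinder. A *witness* is a non-negative function in $\mathcal M_\Delta$ that is not marginal.

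**Lemma 2.4.**

**i.** *For every $f\in\mathcal M_\Delta$ there is a reduced $f'\in\mathcal M_\Delta$ such that $f-f'$ is marginal, $\{f'>0\}\subseteq\{f>0\}$ and $\{f'<0\}=\{f<0\}$. If $f$ is not marginal, neither is $f'$.*

**ii.** *$z(\Delta,\mathbf I)$ is the least size of the support of a witness.*

**iii.** *A decomposable model has no witness.*

The non-negative functions in $\mathcal M_\Delta$ form the dual of the marginal cone. The supports of its extreme rays are the co-facets, that is, the complements of the facial sets of the facets. A witness is a sum of extreme rays, at least one of which is a witness. Thus $z(\Delta,\mathbf I)$ is also the least size of a co-facet that is not a null margin.

The number $z(\Delta,\mathbf I)$ is informative even when some margins vanish. The cells where the extended MLE is zero are empty, and they form the support of a non-negative function in $\mathcal M_\Delta$ (Rinaldo, 2006, Section 4.2). Part **ii.** therefore gives the following.

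**Corollary 2.5.** *If a table has fewer than $z(\Delta,\mathbf I)$ zeros, its extended MLE vanishes exactly on the cells contributing to null margins.*

## 3 Exact Numbers of Zeros

A pathological pattern on $\{0,1\}^K$ can be lifted to $\mathcal I$ by replacing level $0$ of the $k$-th variable with $I_k-1$ identical levels. The binary cell $y$ then becomes
$$w(y)=\prod_{k:\,y_k=0}(I_k-1)$$
cells. Lifting from binary tables misses many facets, even if both levels may be repeated. Of the 207 facets reported by Rinaldo (2006) for the $3^3$ table with no three-factor interaction, 27 are null margins and only 108 are lifts of Haberman's pattern. Nevertheless, it never misses the minimum.

**Theorem 3.1.** *For every hierarchical model and all numbers of levels,*
$$z(\Delta,\mathbf I)=\min_f\sum_{y\in\operatorname{supp}(f)}w(y),$$
*where $f$ ranges over the witnesses for $\Delta$ on $\{0,1\}^K$, and the minimum of the empty set is infinite.*

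Hence a single list of facets, that of the binary table, settles the problem for all numbers of levels. In particular, for non-decomposable $\Delta$, the function $z(\Delta,L)$ is a polynomial in $L$ for large $L$.

For the $r$-factor models the list is not needed.

**Theorem 3.2.** *Let $2\le r<K$, let $\Delta$ consist of all sets of at most $r$ variables, and order the variables so that $I_1\ge\dots\ge I_K$. Then*
$$z(\Delta,\mathbf I)=\big[(I_r-1)(I_{r+1}-1)+I_{r-1}-1\big]\prod_{k>r+1}I_k.$$
*In particular, $z(\Delta,L)=(L-1)L^{K-r}$.*

With $L$ levels, a pathological table thus needs exactly $L-1$ times as many zeros as a null margin.

The *two-factor model* of a graph has the vertices and edges as its non-empty terms. The girth of a graph is the length of its shortest cycle.

**Theorem 3.3.**

**i.** *For the two-factor model of the cycle of length $\ell\ge3$,*
$$z(\Delta,L)=L^\ell-1-(L-1)^\ell-2\sum_{a=1}^{\ell-1}(L-1)^a.$$

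**ii.** *For the two-factor model of any graph with $K$ vertices and finite girth $\ell$,*
$$z(\Delta,2)=2^K\big(1-\ell\,2^{1-\ell}\big).$$

### 3.1 Examples

The following tables and models are among those considered in Section 3.1 of Rinaldo (2006).

**a)** The $2^3$ table with no three-factor interaction. Here $z=2$, which is Haberman's example.

**b)** The $3^3$ table with the same model. Here $z=6$. The three slices below attain the minimum, with $+$ denoting a positive count.
$$\begin{array}{|ccc|}\hline +&+&+\\ +&0&0\\ +&0&0\\ \hline\end{array}\qquad
\begin{array}{|ccc|}\hline 0&+&+\\ +&+&+\\ +&+&+\\ \hline\end{array}\qquad
\begin{array}{|ccc|}\hline 0&+&+\\ +&+&+\\ +&+&+\\ \hline\end{array}$$

**c)** The $4\times3\times6$ table with the same model. Here $z=11$. With at most 10 zeros, none of the 153,858 facets other than the null margins needs to be examined.

**d)** The 4-cycle model. Here $z(\Delta,L)=2L^2(L-1)$, which is 8 for the $2^4$ table and 36 for the $3^4$ table.

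## 4 General Generating Classes

To decide whether a model is decomposable, one must look at all the intersections of its generators. We show that when zeros are few, only the large intersections matter.

A family $\mathcal U\subseteq\Delta$ is an *upper family* if every term containing a member of $\mathcal U$ belongs to $\mathcal U$. Its members are called *large*, and the other terms *small*. Join two generators when their intersection is large. The connected components of the resulting graph are the *blocks* of $\mathcal U$. The union of the generators in a block $b$ is denoted by $W_b$.

**Definition 4.1.** An upper family is *tame* if every block $b$ satisfies:

**(T1)** the generators in $b$ form a decomposable class;

**(T2)** $d\cap W_b$ is small for every generator $d\notin b$.

Otherwise it is *wild*.

A block with a single generator satisfies both conditions, so the empty family is tame. The family $\Delta$ itself is tame if and only if the model is decomposable. The next result thus contains the theorem of Glonek et al. (1988) as the case $\mathcal U=\Delta$.

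**Proposition 4.2.** *Let $\mathcal U$ be an upper family.*

**i.** *Suppose that $\mathcal U$ is tame and that $f\in\mathcal M_\Delta$ is non-negative. If there is a cell $o$ such that $f(x_D,o)=0$ for all cells $x$ and all small $D$, then $f$ is marginal.*

**ii.** *If $\mathcal U$ is wild, there is a witness on $\{0,1\}^K$ whose support is covered by at most $2K$ sets of the form $\{y:y_k=1\text{ for all }k\in E\}$, with $E$ large.*

Taking $o=\mathbf 0$, the two parts show that an upper family containing a wild one is wild.

**Definition 4.3.** Let $\Delta$ be non-decomposable.

- $T=T(\Delta,\mathbf I)$ is the largest integer such that $\{D\in\Delta:I_D\ge T\}$ is wild.
- $t=t(\Delta)$ is the largest integer such that $\{D\in\Delta:|D|\ge t\}$ is wild.
- $c=c(\Delta)$ is the least number of terms of size $t$ whose addition to $\{D\in\Delta:|D|>t\}$ gives a wild family.

Decomposability can be tested in linear time (Tarjan and Yannakakis, 1984). Hence $t$ and, by bisection, $T$ can be computed in polynomial time from the generators and $\mathbf I$.

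**Theorem 4.4.** *Let $\Delta$ be non-decomposable.*

**i.** *For all numbers of levels,*
$$\theta\,\frac{|\mathcal I|}{T}\le z(\Delta,\mathbf I)\le 2K\,\frac{|\mathcal I|}{T},\qquad \theta=\max\Big\{\prod_{k=1}^K\Big(1-\frac1{I_k}\Big),\ \frac1{|\Delta|}\Big\},$$
*where $|\Delta|$ is the number of terms.*

**ii.** *If every variable has $L>c$ levels, then*
$$c\,(L-1)^{K-t}\le z(\Delta,L)\le c\,L^{K-t}+2K\,L^{K-t-1}.$$

If all $I_k\ge K$, then $\theta\ge1/4$, so part **i.** determines $z$ within a factor $8K$. A factor of order $K$ is unavoidable in terms of $T$ alone. As $L\to\infty$, the ratio $zT/|\mathcal I|$ tends to $1$ for the $r$-factor models and to $K-2$ for the $K$-cycle.

**Example 4.5.** Consider the two-factor model of a graph of finite girth $\ell$. The edges form a tame family, so $t=1$. Now add a set $R$ of vertices. Each connected component $Q$ of the subgraph induced by $R$ gives one block, made of the edges meeting $Q$. The family is tame exactly when each $Q$, together with its neighbors, induces a tree.

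Taking $\ell-2$ consecutive vertices of a shortest cycle gives a wild family. Conversely, extend a spanning tree of $Q$ by attaching its neighbors as leaves. Any further edge closes a cycle of length at most $|Q|+2$. Therefore $c=\ell-2$, and
$$z(\Delta,L)=(\ell-2)L^{K-1}+O(L^{K-2}).\qquad■$$

**Example 4.6.** The sizes of the generators do not determine the answer.

| Generators | $t$ | $c$ | Proportion of zeros needed, as $L\to\infty$ |
|---|---|---|---|
| $\{1,2,4\},\{2,3,5\},\{1,3,6\}$ | 1 | 1 | $\sim 1/L$ |
| $\{1,2,4\},\{2,3,4\},\{1,3,4\}$ | 2 | 1 | $\sim 1/L^2$ |
| $\{1,2,3\},\{2,3,4\},\{1,4,5\}$ | 2 | 2 | $\sim 2/L^2$ |

In each case a null margin needs only the proportion $1/L^3$. In the last model, wildness requires both $\{2,3\}$, which joins two generators, and $\{1,4\}$, which then violates (T2). ■

## 5 Concentration of the Zeros

The extremal tables above have their zeros packed into a few cylinders. Some concentration of this kind is necessary, however many zeros there are.

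**Theorem 5.1.** *Let $\Delta$ be non-decomposable with $g$ generators, and let $\mathcal U$ be an upper family with $s$ small terms.*

**i.** *Suppose that $\mathcal U$ is tame. If a table has positive margins, and the proportion of empty cells is less than $1/(2gs)$ in every cylinder on a small term, then the MLE exists.*

**ii.** *Suppose that $\mathcal U$ is wild. For all numbers of levels there is a pathological table in which that proportion is at most $2K/\min_k I_k$ in every cylinder on a small term.*

Apply part **i.** to the terms of size greater than $t$. Every pathological table then has a cylinder on at most $t$ variables in which at least the proportion $1/(2gs)$ of the cells is empty. By part **ii.**, no such statement holds with $t-1$ in place of $t$ and a constant independent of the numbers of levels.

For example, a pathological three-way table for the model of no three-factor interaction, whatever its size, has a two-way slice with at least $1/24$ of its cells empty.

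## 6 Conclusions

The facial sets of the marginal cone describe every pattern of zeros that prevents the existence of the MLE. We have located the point at which this description begins to say more than the margins do. Below $z(\Delta,\mathbf I)$ zeros, the margins decide existence and give the support of the extended MLE. At that number they fail on a table lifted from a binary one. The intersections of the generators determine the order of the threshold and, for equal numbers of levels, its leading coefficient.

We have not found a closed form for two-factor models on general graphs with $L\ge3$ levels, where Example 4.5 gives only the leading term. Nor have we optimized the constant in Theorem 5.1.

## 7 Appendix A

**Proof of Lemma 2.4.**

**i.** If $\{f>0\}$ contains a cylinder $C$, subtract $(\min_C f)\mathbf 1_C$ from $f$. The positive set shrinks and the negative set is unchanged. Repeat until the function is reduced. If the result is marginal, so is $f$.

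**ii.** For a pathological table, the function in Theorem 2.1 is non-zero and reduced, so it is a witness. Conversely, by part **i.** the support of a witness contains that of a reduced witness $f'$. The table equal to $0$ on $\operatorname{supp}(f')$ and to $1$ elsewhere is pathological.

**iii.** We use induction on the number of generators, the case of one being clear. Let $d$ be a leaf of a junction tree, with separator $S$. Write a non-negative $f$ as $f_d+h$, where $f_d$ depends only on $x_d$ and $h$ belongs to the model of the other generators. Let $\mu(x_S)$ be the minimum of $f_d$ over $x_{d\setminus S}$. Then $f_d-\mu$ is marginal. The function $h+\mu$ is the minimum of $f$ over $x_{d\setminus S}$. It is therefore a non-negative member of the smaller model, and is marginal by induction. ■

Fixing a level of a variable $v$ gives a *slice* of $f\in\mathcal M_\Delta$. Slices belong to the model $\{D\in\Delta:v\notin D\}$, called the *deletion* of $v$. Differences of slices belong to the model $\{D:v\notin D,\ D\cup\{v\}\in\Delta\}$, called the *link* of $v$. If $v$ belongs to no term, all slices are equal.

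**Proof of Theorem 3.1.** The lift of a reduced binary witness is non-zero and non-negative, and it belongs to $\mathcal M_\Delta$. It is reduced, because a cylinder in its support would map onto a cylinder in the binary support. With Lemma 2.4, this proves that $z$ is at most the stated minimum.

For the converse we use a symmetrization in the manner of Zykov (1949). Assign positive weights to the levels of each variable, and to each cell the product of the weights of its levels. Start with unit weights and a witness of least support. We treat the variables one at a time, without increasing the weight of the support.

Let $v$ be an untreated variable. By Lemma 2.4 we may assume that the current witness $f$ is reduced. Let $f_0$ be a slice along $v$ whose support has least weight. Let $f_1$ be the slice at another level, chosen different from $f_0$ if possible. Let $f^*$ be the restriction of $f$ to these two levels.

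Suppose that $f^*$ is marginal, and write it as a combination of cylinders with positive coefficients. A cylinder that fixes the level of $v$ would be a cylinder of the current table contained in $\operatorname{supp}(f)$, which is impossible. So none of the cylinders involves $v$, and $f_0=f_1$. By the choice of $f_1$, all slices are then equal and $f$ is marginal, a contradiction. Hence $f^*$ is a witness.

Give the levels of $f_0$ and $f_1$ the weights $I_v-1$ and $1$. Since $f_0$ was the lightest slice, the weight of the support has not increased. After $K$ steps we have a binary witness, and the weight of the cell $y$ is $w(y)$. ■

**Lemma 7.1.** *Let $f\in\mathcal M_\Delta$ be reduced and not marginal. Suppose that a slice $f_0$ along $v$ is marginal for the deletion. Then there is a slice $f_1\ne f_0$, and $f_1-f_0$ is not marginal for the link.*

*Proof.* If all slices equalled $f_0$, then $f$ would be marginal. If $f_1-f_0\ne0$ were marginal, it would be positive on a cylinder of the link, and so would $f_1$, because $f_0\ge0$. Together with the level of $f_1$, this gives a cylinder contained in $\{f>0\}$. ■

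The next lemma is a signed and asymmetric version of the usual induction for the minimum distance of polynomial codes. Let $\pi(f)$ and $\nu(f)$ be the proportions of cells where $f>0$ and $f<0$.

**Lemma 7.2.** *Let $\lambda>0$ and $J_k\ge\max\{I_k,\lambda+1\}$ for all $k$. If $f\in\mathcal M_\Delta$ is not marginal, then*
$$\pi(f)+\lambda\,\nu(f)\ge\frac{\lambda}{\max_{D\in\Delta}\prod_{k\in D}J_k}.$$

*Proof.* Put $\rho=\pi+\lambda\nu$ and use induction on $K$. If $K=0$, then $f$ is a negative constant and $\rho(f)=\lambda$.

For $K\ge1$, we may assume by Lemma 2.4 that $f$ is reduced. Let $f_0$ minimize $\rho$ among the slices along a variable $v$. If $f_0$ is not marginal, the claim follows from $\rho(f)\ge\rho(f_0)$ and the induction hypothesis for the deletion.

Otherwise take $f_1$ from Lemma 7.1 and set $h=f_1-f_0$. As $f_0\ge0$, we have
$$\{h>0\}\subseteq\{f_1>0\},\qquad \{h<0\}\subseteq\{f_1<0\}\cup\{f_0>0\}.$$
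Thus $\rho(h)\le\rho(f_1)+\lambda\rho(f_0)$. Using $\rho(f_1)\ge\rho(f_0)$ in the second step,
$$\rho(f)\ge\frac{\rho(f_1)+(I_v-1)\rho(f_0)}{I_v}\ge\frac{\rho(f_1)+(J_v-1)\rho(f_0)}{J_v}\ge\frac{\rho(h)}{J_v}.$$
Now apply the induction hypothesis to $h$ and the link. ■

**Proof of Theorem 3.2.** Let $y_k$ be the indicator of the first level of the $k$-th variable, and put
$$f=y_1\cdots y_{r-2}\big[y_{r-1}(1-y_r)(1-y_{r+1})+(1-y_{r-1})y_ry_{r+1}\big].$$
The cubic terms in the bracket cancel, so $f\in\mathcal M_\Delta$. Its support has the stated size. A cylinder leaves one of the first $r+1$ variables free, and $f$ has a zero on every line in the direction of such a variable. So $f$ is reduced, and hence is a witness.

For the lower bound, define
$$\varphi_r(I_1,\dots,I_{r+1})=\frac{(I_r-1)(I_{r+1}-1)+I_{r-1}-1}{I_1\cdots I_{r+1}}=\frac{\alpha-\alpha\beta-\alpha\gamma+\beta\gamma}{I_1\cdots I_{r-2}},$$
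where $(\alpha,\beta,\gamma)=(1/I_{r-1},1/I_r,1/I_{r+1})$. On the convex set $0\le\alpha\le\beta\le\gamma\le1/2$, the last numerator has the non-negative partial derivatives $1-\beta-\gamma$, $\gamma-\alpha$ and $\beta-\alpha$. So $\varphi_r$ does not increase when an ordered list of levels is replaced by a coordinatewise larger ordered list.

We show by induction on $K$, for all $r$, that every reduced witness $f$ satisfies $\pi(f)\ge\varphi_r(I_1,\dots,I_{r+1})$. Let $f_0$ be a slice along the first variable with least support.

If $f_0$ is not marginal, then $K-1>r$, since a saturated model has no witness. By induction,
$$\pi(f)\ge\pi(f_0)\ge\varphi_r(I_2,\dots,I_{r+2})\ge\varphi_r(I_1,\dots,I_{r+1}).$$

Otherwise, by Lemma 7.1 there is a slice $f_1$ such that $h=f_1-f_0$ is not marginal for the $(r-1)$-factor model on the variables $2,\dots,K$. There are two cases.

*Case $f_0=0$.* Then $f_1$ is a witness for that model. The model of main effects is decomposable, so $r\ge3$. By induction,
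$$\pi(f)\ge\frac{\pi(f_1)}{I_1}\ge\frac{\varphi_{r-1}(I_2,\dots,I_{r+1})}{I_1}=\varphi_r(I_1,\dots,I_{r+1}).$$

*Case $f_0\ne0$.* The support of $f_0$ contains a cylinder, so $\pi(f_0)\ge1/(I_2\cdots I_{r+1})$. Apply Lemma 7.2 to $h$ with $\lambda=I_r-1$ and $J_k=\max\{I_k,I_r\}$. Since $\pi(h)\le\pi(f_1)$ and $\nu(h)\le\pi(f_0)$, we obtain
$$\pi(f_1)+(I_r-1)\pi(f_0)\ge\frac{I_r-1}{I_2\cdots I_r}.$$
Therefore
$$I_1\pi(f)\ge\pi(f_1)+(I_1-1)\pi(f_0)\ge\frac{I_r-1}{I_2\cdots I_r}+\frac{I_1-I_r}{I_2\cdots I_{r+1}}=\frac{(I_r-1)(I_{r+1}-1)+I_1-1}{I_2\cdots I_{r+1}}.$$
As $I_1\ge I_{r-1}$, the proof is complete. ■

**Proof of Theorem 3.3.**

**i.** Let $\epsilon\in\{0,1\}^\ell$ have odd sum. Say that $y$ *violates* the edge $\{k,k+1\}$ if $y_k+y_{k+1}\not\equiv\epsilon_k\pmod 2$, with indices taken cyclically. Let $f_\epsilon(y)$ be the number of violated edges minus one. The number of violated edges is odd, so $f_\epsilon\ge0$.

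For the binary cycle, every extreme ray of the cone of non-negative functions in $\mathcal M_\Delta$ is spanned by the indicator of a cylinder or by some $f_\epsilon$ (Barahona and Mahjoub, 1986; Padberg, 1989). The zeros of $f_\epsilon$ are $2\ell$ cells, namely two complementary cells for each choice of the violated edge. All four values of each edge occur among them, so $f_\epsilon$ is a reduced witness. By Theorem 3.1, it remains to maximize the total weight of these $2\ell$ cells.

Changing $y_{k+1}$ moves the violation from $\{k,k+1\}$ to the next edge. The cells therefore form a cyclic sequence $y^j$, in which consecutive cells differ in one coordinate and $y^{j+\ell}$ is the complement of $y^j$. Let $a_j$ count the zero coordinates of $y^j$, and put $q=L-1$. The total weight is
$$\sum_{j=0}^{\ell-1}\big(q^{a_j}+q^{\ell-a_j}\big).$$
We have $|a_{j+1}-a_j|=1$ and $a_{j+\ell}=\ell-a_j$. So the linear interpolation of the sequence takes the value $\ell/2$, and after shifting the index it does so at time $\ell/2$. Then $|a_j-\ell/2|\le|j-\ell/2|$ for all $j$.

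The function $q^a+q^{\ell-a}$ is non-decreasing in $|a-\ell/2|$. Hence the weight is largest when $a_j=j$ for $0\le j\le\ell$, which occurs if $\epsilon$ has a single non-zero entry. This gives the formula.

**ii.** A shortest cycle has no chord. Thus $f_\epsilon$ on that cycle is a reduced witness for the whole graph, and it vanishes on the proportion $\ell\,2^{1-\ell}$ of the cells.

We prove by induction on $K$ that no witness on a graph of girth at least $\ell$ vanishes on a larger proportion. Let $f$ be a reduced witness. Let $f_0$ be the slice along a vertex $v$ having the most zeros, and let $Y=\{f_0=0\}$. It suffices to bound the proportion of cells in $Y$. If $f_0$ is not marginal, the induction hypothesis does so.

Suppose that $f_0$ is marginal. By Lemma 7.1, $f_1-f_0$ is not marginal for the model of main effects on the neighbors of $v$. By Lemma 2.4 **iii.**, it is negative at some assignment $\tau$ of these neighbors. As $f_1\ge0$, no member of $Y$ extends $\tau$. Because $f$ is reduced, $Y$ is non-empty and each neighbor of $v$ takes both values on $Y$. Because $f_0$ is marginal, a cell belongs to $Y$ whenever its restriction to every vertex and edge occurs in $Y$.

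We use the implication graph of Aspvall et al. (1979). A *literal* is a pair $(u,a)$, where the vertex $u$ takes both values on $Y$ and $a\in\{0,1\}$. Its negation is $(u,1-a)$. Draw an arrow $(u,a)\to(u',a')$ if $u$ and $u'$ are adjacent and $y_u=a$ implies $y_{u'}=a'$ on $Y$. Reversing an arrow and negating both ends gives another arrow. No literal leads to its own negation, since every literal holds somewhere on $Y$.

Let $P$ consist of the literals of $\tau$ and all literals reachable from them. Suppose that $P$ contains no literal together with its negation, and overwrite a member of $Y$ with the values in $P$. Consider an edge $\{u,u'\}$ with $(u,a)\in P$. The new value of $u'$ occurs together with $y_u=a$ in $Y$: if only one value of $u'$ does so, then either $u'$ is constant on $Y$, or an arrow puts that value in $P$. So the new cell belongs to $Y$ and extends $\tau$, a contradiction.

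Hence $P$ contains a literal and its negation. Reversing one of the two paths, we get a directed path from $(u,\tau_u)$ to $(u',1-\tau_{u'})$, where $u$ and $u'$ are neighbors of $v$. As no literal leads to its negation, $u\ne u'$, and a shortest such path visits $m$ distinct vertices once each. Together with $v$ they form a cycle, so $m\ge\ell-1$.

On $Y$, the truth values of the literals are monotone along the path. Only $m+1$ of the $2^m$ patterns can therefore occur. The proportion of cells in $Y$ is at most $(m+1)2^{-m}\le\ell\,2^{1-\ell}$. ■

For the remaining proofs, fix a cell $o$. A basis of $\mathcal M_\Delta$ is given by the indicators $\mathbf 1_\sigma$ of the cylinders $\{x_D=\sigma\}$, where $D\in\Delta$ and $\sigma_k\ne o_k$ for all $k\in D$. If $f=\sum c_\sigma\mathbf 1_\sigma$, then $f(\sigma,o)$ is the sum of the coefficients of all the restrictions of $\sigma$.

Given an upper family, the generators containing a large term all lie in one block. Grouping the basis functions accordingly, we write
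$$f=f_{\rm small}+\sum_bF_b.$$
Here $f_{\rm small}$ collects the small terms, and $F_b$ belongs to the model generated by $b$.

**Lemma 7.3.** *Let $\mathcal U$ be tame, and let $x$ be a cell with $f(x_D,o)=0$ for all small $D$. Then $f(x)=\sum_bF_b(x)$ and $F_b(x)=f(x_{W_b},o)$ for every block $b$.*

*Proof.* Subsets of small terms are small. By induction on size, $c_\sigma=0$ for every basis element $\sigma$ that is a restriction of $x$ to a small term. So $f_{\rm small}$ vanishes at $x$ and at $(x_{W_b},o)$.

Let $b'\ne b$. A basis function of $F_{b'}$ that is non-zero at $(x_{W_b},o)$ would have its large term inside $d\cap W_b$ for some $d\in b'$, contrary to (T2). Finally, $F_b$ depends only on the variables in $W_b$. ■

**Proof of Proposition 4.2.**

**i.** By Lemma 7.3, $f=\sum_bF_b$ with every $F_b\ge0$. By (T1) and Lemma 2.4 **iii.**, every $F_b$ is marginal.

**ii.** We may replace $\mathcal U$ by a minimal wild upper family contained in it. Take $o=\mathbf 0$ and write $y^E=\prod_{k\in E}y_k$. We begin with three observations.

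First, the separators of a junction tree of a decomposable block are large. Indeed, deleting an edge of the tree splits the block into two parts. Some two generators in different parts have a large intersection, and this intersection lies in the separator.

Second, attach events $A_a$ to the nodes of a tree and $B_e$ to its edges, with $A_a\subseteq B_e$ whenever $a$ is an end of $e$. Then
$$\sum_a\mathbf 1_{A_a}-\sum_e\mathbf 1_{B_e}\le\mathbf 1_{\bigcap_aA_a},\tag{1}$$
which is a form of the inequality of Hunter (1976). If all the $A_a$ occur, both sides equal one. Otherwise, root the tree at a node whose event fails, and pair every other node with the edge to its parent. In particular, for a decomposable block $b$,
$$G_b:=\sum_{d\in b}y^d-\sum_{S}y^S\le y^{W_b},$$
where $S$ runs over the separators with multiplicity. At the cell $\mathbf 1=(1,\dots,1)$ we have $G_b=1$. Such a block has at most $K$ generators.

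Third, let $V$ be the span of the $y^E$ with $E\in\mathcal U$. It consists of the members of $\mathcal M_\Delta$ that vanish at $(\mathbf 1_D,\mathbf 0)$ for all small $D$. If $f\in V$ is marginal, every cylinder indicator in its representation also vanishes at these cells, and so lies in $V$. To prove that $f$ is not marginal, it is thus enough to find a linear functional $\Lambda$ on $V$ such that $\Lambda(f)<0$ and $\Lambda\ge0$ on the indicators in $V$ of cylinders on generators.

*Case 1: all blocks are decomposable.* Then there are a block $b$ and a generator $d\notin b$ such that $E_0=d\cap W_b$ is large. The block has at least two generators, so they are all large. Put
$$f=y^{E_0}-G_b.$$
Then $f\in V$ and $f\ge0$.

Let $\Lambda(y^E)=1$ if $E$ lies in a generator of $b$, and $\Lambda(y^E)=0$ otherwise. For a cylinder indicator in $V$ on a generator $e$, the value of $\Lambda$ is the value of the indicator at $\mathbf 1$ if $e\in b$, and is zero if $e\notin b$. On the other hand, $\Lambda(f)=-1$. So $f$ is a witness. It is at most $y^{E_0}+\sum_Sy^S$, which gives the required cover.

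*Case 2: some block is not decomposable.* Let $D$ be a minimal member of $\mathcal U$. By minimality of $\mathcal U$, the upper family $\mathcal V=\mathcal U\setminus\{D\}$ is tame. Passing from $\mathcal V$ to $\mathcal U$ merges the blocks $b_1,\dots,b_m$ that have a generator containing $D$, and changes no other block. Choose $d_i\in b_i$ with $D\subseteq d_i$.

If $W_{b_i}\cap W_{b_j}=D$ for all $i\ne j$, then joining $d_1$ to the other $d_i$ gives a junction tree of the merged block, and all blocks of $\mathcal U$ are decomposable. So, after renumbering, there is a variable $v\in(W_{b_1}\cap W_{b_2})\setminus D$.

In a junction tree of $b_2$, let $e_1=d_2,e_2,\dots,e_p$ be the path to the nearest generator containing $v$. Put $S_j=e_j\cap e_{j+1}$ and
$$H=\sum_{j<p}\big(y^{e_j}-y^{S_j}\big)+y^{e_p\setminus\{v\}}(1-y_v),\qquad f=y^D-G_{b_1}-H.$$
The set $e_p\setminus\{v\}$ contains $S_{p-1}$ if $p>1$, and contains $D$ if $p=1$. Hence $f\in V$. By (1), $H\le y^D(1-y_v)$. Also $G_{b_1}\le y^{W_{b_1}}\le y^Dy_v$. Therefore $f\ge0$.

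Let $\mathbf 1'$ be the cell with $y_v=0$ and all other coordinates equal to one. If $E\in\mathcal V$ lies in a generator of $b_2$, let $\Lambda(y^E)$ be the value of $y^E$ at $\mathbf 1'$. For every other $E\in\mathcal U$, let $\Lambda(y^E)=1$.

Since $y^D$ equals one at both $\mathbf 1$ and $\mathbf 1'$, the functional $\Lambda$ evaluates a cylinder indicator in $V$ at $\mathbf 1'$ if its generator is in $b_2$, and at $\mathbf 1$ otherwise. It is therefore non-negative on these indicators, whereas
$$\Lambda(f)=1-G_{b_1}(\mathbf 1)-H(\mathbf 1')=-1.$$
So $f$ is a witness. Its support is covered by the sets corresponding to $D$, the separators of $b_1$ and the $S_j$. There are fewer than $2K$ of these. ■

**Proof of Theorem 4.4.** The set $\{y:y^E=1\}$ has total weight $|\mathcal I|/I_E$. Both upper bounds follow from Theorem 3.1 and Proposition 4.2 **ii.** For part **i.** we use the family $\{D:I_D\ge T\}$. For part **ii.** we use a wild family consisting of $c$ terms of size $t$ and all terms of greater size.

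For the lower bound in **i.**, the family $\{D:I_D>T\}$ is tame. By Proposition 4.2 **i.**, a binary witness is positive at $(\mathbf 1_D,\mathbf 0)$ for some term $D$ with $I_D\le T$. The weight of this cell is
$$\prod_{k\notin D}(I_k-1)\ge\frac{|\mathcal I|}{T}\prod_{k=1}^K\Big(1-\frac1{I_k}\Big).$$
Now apply the same proposition to a witness $f$ on $\mathcal I$. Every cell $o$ agrees with some cell of $\operatorname{supp}(f)$ outside a term $D$ with $I_D\le T$. Counting the cells $o$ gives $|\mathcal I|\le|\operatorname{supp}(f)|\,|\Delta|\,T$.

For the lower bound in **ii.**, let $f$ be a binary witness. If $f(\mathbf 1_D,\mathbf 0)>0$ for a term with $|D|<t$, this cell alone has weight at least $(L-1)^{K-t+1}\ge c(L-1)^{K-t}$.

Otherwise, let $R$ be the set of terms $D$ of size $t$ with $f(\mathbf 1_D,\mathbf 0)>0$. By Proposition 4.2 **i.**, the family $R\cup\{D\in\Delta:|D|>t\}$ is wild. So $|R|\ge c$, and each member of $R$ contributes a cell of weight $(L-1)^{K-t}$. Theorem 3.1 completes the proof. ■

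**Proof of Theorem 5.1.**

**i.** Suppose that the MLE does not exist. Take $f$ from Theorem 2.1 and a cell $x^*$ with $f(x^*)>0$. Since the margins are positive, for each generator $d$ there is a cell $x^d$ that agrees with $x^*$ on $d$ and satisfies $f(x^d)=0$.

Fix a block $b$, and list its generators as $d_1,\dots,d_m$, so that in a junction tree rooted at $d_1$ parents precede their children. Let $U_j$ be the union of $d_j$ and its descendants. We apply the basic exchanges for decomposable models (Dobra, 2003).

Put $a_1=x^{d_1}$, and suppose that $a_{j-1}$ agrees with $x^*$ on $d_1\cup\dots\cup d_{j-1}$. Then $a_{j-1}$ and $x^{d_j}$ agree on the separator between $d_j$ and its parent. Exchange their coordinates in $U_j$, and call the resulting cells $a_j$ and $h_j$, where $a_j$ takes these coordinates from $x^{d_j}$. The cell $a_j$ agrees with $x^*$ on $d_1\cup\dots\cup d_j$.

On each generator of $b$, the restrictions of the two cells are either unchanged or swapped. Consequently, every $F$ in the model generated by $b$ satisfies $F(a_{j-1})+F(x^{d_j})=F(a_j)+F(h_j)$. Summing over $j$,
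$$F(x^*)+\sum_{j=2}^mF(h_j)=\sum_{j=1}^mF(x^{d_j}).\tag{2}$$

Let $X$ consist of $x^*$, the cells $x^d$, and the cells $h_j$ of all the blocks. Then $|X|\le2g$. Choose $o$ uniformly from $\mathcal I$. For $x\in X$ and small $D$, the cell $(x_D,o)$ is uniform on a cylinder on $D$, so it is empty with probability less than $1/(2gs)$. Hence there is a choice of $o$ for which $f(x_D,o)=0$ for all $x\in X$ and all small $D$.

By Lemma 7.3, at every cell of $X$ the functions $F_b$ are non-negative and sum to $f$. In particular, they all vanish at each $x^d$. Equation (2) now gives $F_b(x^*)\le0$ for every $b$, which contradicts $f(x^*)>0$.

**ii.** Reduce the witness of Proposition 4.2 **ii.**, lift it to $\mathcal I$, and let its support be the set of empty cells. This set is covered by at most $2K$ cylinders on large terms $E$. A small term $D$ contains no such $E$. Each of these cylinders therefore covers at most the proportion $1/\min_kI_k$ of any cylinder on $D$. ■
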